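\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\Pp}{{\bf P}}
\newcommand{\esssup}{\mathop{\rm ess\,sup}}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf EXACT UNIFORM ENVELOPE IN THE LAW OF ITERATED}\\[3mm]
{\bf LOGARITHM FOR STATIONARY MARTINGALES,}\\[3mm]
{\bf WITH EXAMPLES IN MIXED LEBESGUE SPACES}\\[6mm]
{\sc Abstract.}
\end{center}

For non-degenerate i.i.d.\ summands, the tail of the supremum in the Law of Iterated Logarithm (LIL) cannot decrease faster than $\exp(-Cu^2\log\log u)$. We show that for stationary ergodic martingale differences this tail can vanish, and we find how small the essential supremum $M(n)$ of the norm of the $n$-th sum can be.

For every stationary martingale difference sequence in a separable Banach space, with finite second moment and weak variance $\sigma^2>0$,
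$$
\limsup_{n\to\infty}\Big\{\frac{M^2(n)}{\sigma^2n}-2\log\log n-5\log\log\log n\Big\}\ \ge\ 2-\log\pi .
$$
Equality is attained by inserting predictable pauses, of arbitrarily small frequency, into any real random walk with bounded, centered, non-degenerate steps. Both facts follow from an integral test with critical constant $1/e$.

For bounded centered steps in a mixed Lebesgue space, under the pointwise moment condition of Ostrovsky and Sirota, the same construction gives the optimal leading term.

\section{Notations. Statement of problem.}

{\bf 1.} Let $B\ne\{0\}$ be a real separable Banach space. The abbreviation s.m.d.\ means a strictly stationary sequence $\{\xi_j\}$ of $B$-valued martingale differences with $0<\E\|\xi_1\|^2<\infty$. Put
$$
S(n)=\sum_{j=1}^n\xi_j,\qquad \sigma^2=\sup_{f\in B^*,\,\|f\|\le1}\E f^2(\xi_1),\qquad M(n)=\esssup_\omega\|S(n)\|,
$$
\begin{equation}
Q(u)=\Pp\Big(\sup_{n\ge1}\frac{\|S(n)\|}{\sqrt{n\log\log(n+e^e-1)}}>u\Big).
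\end{equation}

Ostrovsky and Sirota \cite{OS} give upper estimates for tails of this kind in mixed Lebesgue spaces. In their Section 5 they record that, for non-degenerate i.i.d.\ summands,
\begin{equation}\label{low}
Q(u)\ge\exp(-Cu^2\log\log u),\qquad u>e^e.
\end{equation}
They then carry the upper estimates, but not (\ref{low}), over to s.m.d.\ and to superstrongly mixing sequences.

\medskip
{\bf We ask how far the tail can go down in these two dependent cases.}
\medskip

For bounded superstrongly mixing sequences with $\sup_nM(n)=\infty$, the barrier (\ref{low}) remains (Section 5). For martingales there is none: $Q(u)$ may be zero for large $u$, that is, $M(n)=O(\sqrt{n\log\log n})$. The problem then becomes one of finding the least possible growth of $M(n)$. We solve it up to and including the constant term of $M^2(n)/(\sigma^2n)$.

\medskip
{\bf 2.} The almost sure LIL for ergodic s.m.d.\ is due to Stout \cite{St} on the line and to Cuny \cite{Cu} in 2-smooth spaces. Upper estimates for the supremum appear in \cite{Cu,OS0,OS}. For bounded real i.i.d.\ summands, the Kolmogorov--Erd\H os--Feller test \cite{Er,Fe} says that $2\log\log n+q\log\log\log n$ bounds $S^2(n)/(\sigma^2n)$ from a {\it random} time on exactly when $q>3$. A bound on $M(n)$ is much stronger, because by stationarity it holds in every window of length $n$ at once.

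The closest earlier work is on path variation. Taylor \cite{Ta} found the exact variation function $\psi(x)=x^2/(2\log\log(1/x))$ of Brownian motion. Lewko and Lewko \cite{LL} found the leading term of the square variation of a random walk. It is classical that a path of finite $\psi$-variation, with this variation used as a clock, has modulus of continuity $\psi^{-1}$; see \cite[Section 1.1]{HY}. We use this idea at large scales. Predictable pauses were used for a different purpose in \cite{GPZ}.

These results concern the leading order. The test below, the coefficient $5$ and the constant $2-\log\pi$ require a sharp recursion between the scales, which is the main work of this paper. We have found neither these results nor an s.m.d.\ with vanishing $Q$ in the literature.

\medskip
{\bf 3.} Let $\eta$ be a bounded centered random vector, not a.s.\ zero. A {\it paused walk with step} $\eta$ is a stationary sequence $(\theta_j,\eta_j)$, $j\in\mathbb Z$, with $\theta_j\in\{0,1\}$, such that
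\begin{equation}\label{pw}
\eta_j \text{ has the law of }\eta\text{ and is independent of }\{\theta_i,\ i\le j;\ \eta_i,\ i<j\}.
\end{equation}
Its {\it density} is $a=\Pp(\theta_1=1)$. If $a>0$, then $\xi_j=\theta_j\eta_j$ is an s.m.d., and its weak variance $\sigma^2$ is $a$ times that of $\eta$.

\medskip
{\bf 4.} Let $\varphi$ be the standard normal density and $\rho(x)=x\varphi(x)$. The function $\rho$ decreases on $[1,\infty)$. A {\it norming function} is a non-decreasing $v:[1,\infty)\to[1,\infty)$ with $v^2(t)\sim2\log\log t$. Define
\begin{equation}
J(t)=\int_t^\infty\rho(v(s))\,\frac{ds}{s}\in(0,\infty],\qquad H(t)=J(t)\log\log t,
\end{equation}
\begin{equation}
{\cal E}_v(\xi)=\limsup_{n\to\infty}\Big\{\frac{M^2(n)}{\sigma^2n}-v^2(n)\Big\}.
\end{equation}
The classical test asks only whether $J$ is finite. Ours compares $H$ with $1/e$.

\medskip
{\bf 5.} Besides Doob's inequalities and the ergodic theorems of Birkhoff and Kingman, we use the following known facts. Let $W$ be a Brownian motion. We identify $I=(s,s+t]$ with the point $(s,t)$ and write $|I|=t$, $W(I)=W(s+t)-W(s)$, $X(I)=W(I)/\sqrt t$.

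(a) {\it High excursions} (\cite{CL}; stated as Corollary 3.15 in \cite{Ka}). If $K\subset\{s\ge0,\ t>0\}$ is compact, Jordan measurable and of positive area, then
\begin{equation}\label{exc}
\Pp(\max_KX>u)\sim\tfrac14\,\mu(K)\,u^3\varphi(u),\qquad\mu(K)=\iint_Kt^{-2}\,ds\,dt,\qquad u\to\infty .
\end{equation}

(b) {\it Borell's inequality} \cite[Chapter 3]{LT}. Suppose a continuous centered Gaussian field on a compact set has variances at most $s^2$ and expected maximum at most $C$. Then its maximum exceeds $u\ge C$ with probability at most $\exp(-(u-C)^2/(2s^2))$.

(c) {\it Skorokhod's embedding} \cite[Chapter 14]{Kal}. A real martingale with differences $|\xi_n|\le b$ can be realized as $S(n)=W(T_n)$, $0=T_0\le T_1\le\dots$. Here $|W(t)-S(n)|\le b$ on $[T_n,T_{n+1}]$, and the variables $T_n-T_{n-1}-\xi_n^2$ are martingale differences bounded in $L_2$.

(d) {\it Strong approximation} \cite{KMT}. A real random walk $Z$ with bounded centered steps of variance $1$ can be coupled with $W$ so that $\max_{j\le n}|Z(j)-W(j)|$ has $L_2$-norm $O(\log n)$.

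(e) {\it Concentration.} Let $Z$ be a random walk in $B$ with centered steps of norm at most $b$, and put $m_n=\E\|Z(n)\|$. The bounded differences method \cite{Mc}, together with Doob's inequality, gives
\begin{equation}\label{mcd}
\Pp\Big(\max_{j\le n}\|Z(j)\|>m_n+y\Big)\le\exp(-y^2/(2nb^2)),\qquad y>0.
\end{equation}
If the steps have weak variance $1$, Bousquet's inequality \cite{Bo} gives
\begin{equation}\label{bou}
\Pp\Big(\|Z(n)\|>m_n+\sqrt{2x(n+2bm_n)}+bx/3\Big)\le e^{-x},\qquad x>0.
\end{equation}

Throughout, $C,C_0,C_1,\dots$ are constants, and for large integers $k$
$$
k^*=k-2\lceil\log^2k\rceil .
$$

\section{Main result: integral test for the uniform envelope.}

{\bf Theorem 2.1. Lower bound.} {\it Let $v$ be a norming function such that $\liminf_{t\to\infty}H(t)\ge1/e$. Then ${\cal E}_v(\xi)\ge0$ for every s.m.d.\ in $B$.}

\medskip
{\bf Theorem 2.2. Exactness.} {\it Let $v$ be a norming function such that $\limsup_{t\to\infty}H(t)\le1/e$. Let $\eta$ be a real, bounded, centered random variable, not a.s.\ zero, and let $0<a<1$. Then there is an ergodic paused walk with step $\eta$ and density $a$ for which ${\cal E}_v(\xi)\le0$.}

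\medskip
{\bf Example 2.1.} Adding a constant $d$ to $v^2$ multiplies $H$ by $e^{-d/2}+o(1)$. Hence, if $H(t)\to h\in(0,\infty)$, the minimum of ${\cal E}_v$ over all s.m.d.\ in $B$ exists and equals $2+2\log h$. To attain it, place the real example along a unit vector of $B$.

Let $v^2(t)=2\log\log t+q\log\log\log t$ for large $t$, with $q>3$. The substitution $x=\log\log s$ gives
$$
H(t)\sim\frac{2}{(q-3)\sqrt\pi}\,(\log\log t)^{(5-q)/2}.
$$
The critical value is $q=5$, and then $h=\pi^{-1/2}$. Therefore
\begin{equation}\label{main}
\min_{\rm s.m.d.}\ \limsup_{n\to\infty}\Big\{\frac{M^2(n)}{\sigma^2n}-2\log\log n-5\log\log\log n\Big\}=2-\log\pi .
\end{equation}
The minimum is attained by an ergodic sequence with values in $\{-1,0,1\}$, in which zeros have any prescribed frequency in $(0,1)$. For this sequence $Q(u)=0$ for all large $u$.

\medskip
Informally, each scale forces the martingale to lose a small fraction of its time. To keep the average variance $\sigma^2$, it must run faster between the pauses caused by large scales. This extra speed increases the losses at smaller scales. The two theorems say when this feedback is stable.

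We prove Theorem 2.1 now and Theorem 2.2 in Section 3. Both proofs use the following estimate for a single scale.

\medskip
{\bf Lemma 2.1.} {\it Let $K\subset\{s\ge0,\ t>0\}$ be a compact convex polygon with non-empty interior. Put
$$
G_K(u)=\max_{I\in K}|I|\Big(\frac{X^2(I)}{u^2}-1\Big)_+,\qquad
\widetilde G_K(u)=\max_{I\in K}|I|\min\Big\{1,\Big(\frac{X^2(I)}{u^2}-1\Big)_+\Big\}.
$$
As $u\to\infty$, both $\E G_K(u)$ and $\E\widetilde G_K(u)$ are asymptotic to $\rho(u)\iint_Kt^{-1}\,ds\,dt$.}

\medskip
{\bf Proof.} The covariances of $X$ are non-negative, so $X(I)-X(I')$ has variance at most $2$. By Borell's inequality, $X$ goes both above $u$ and below $-u$ on $K$ with probability at most $\exp(-(2u-C)^2/4)$. Thus (\ref{exc}) holds for $|X|$ with $1/2$ in place of $1/4$.

For any set $K'$ as in (\ref{exc}), let $Y(K')=\max_{K'}(X^2/u^2-1)_+$ and $\widetilde Y(K')=\min\{1,Y(K')\}$. Uniformly in $y\ge0$,
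$$
\Pp(Y(K')>y)\sim\tfrac12\mu(K')u^3\varphi(u)\,(1+y)^{3/2}e^{-u^2y/2}.
$$
Integration in $y$ gives
\begin{equation}\label{Y}
\E Y(K')\sim\E\widetilde Y(K')\sim\mu(K')\rho(u).
\end{equation}

Cut $K$ into finitely many slices $K_i=K\cap\{t_i\le t\le t_{i+1}\}$ of positive area, and write $\widetilde Y_i=\widetilde Y(K_i)$. Then
$$
\sum_it_i\widetilde Y_i-C\sum_{i<j}\min(\widetilde Y_i,\widetilde Y_j)\le\widetilde G_K\le G_K\le\sum_it_{i+1}Y(K_i).
$$
We have $\min(\widetilde Y_i,\widetilde Y_j)=\widetilde Y_i+\widetilde Y_j-\widetilde Y(K_i\cup K_j)$. By (\ref{Y}) and the additivity of $\mu$, its expectation is $o(\rho(u))$. Take expectations, let $u\to\infty$, and then refine the slices. \hfill$\Box$

\medskip
{\bf Proof of Theorem 2.1.}

\medskip
{\bf Step 1. Reduction to Brownian motion.} The supremum defining $\sigma$ is attained at some $f$, by weak$^*$ sequential compactness and dominated convergence. Passing to $f(\xi_j)/\sigma$, we may assume $B=\mathbb R$ and $\sigma=1$.

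Suppose that ${\cal E}_v(\xi)<0$. Then for some $\varepsilon>0$ and all large $n$,
\begin{equation}\label{contra}
M^2(n)\le n(v^2(n)-2\varepsilon).
\end{equation}
By the martingale property $M(n)$ is non-decreasing, so $b=M(1)<\infty$.

Embed $S$ in $W$ as in (c). Birkhoff's theorem and the martingale strong law give $T_n/n\to\Theta$ a.s., with $\E\Theta=1$. Hence $\Omega_0=\{\Theta\ge1\}$ has positive probability. On $\Omega_0$, the function $N(t)=\max\{n:T_n\le t\}$ is finite and $\limsup N(t)/t\le1$. For $I=(s,t]$ put $n(I)=N(t)-N(s)$. By stationarity, a.s.\ on $\Omega_0$ and for all $I$,
\begin{equation}\label{WI}
|W(I)|\le2b+M(n(I)),\qquad\text{where }M(0)=0.
\end{equation}

Fix an integer $A$ so large that $\gamma=e^{\varepsilon/2}(1-2/\log A)>1$. Put
$$
D_k=v^2(2A^k)-\varepsilon\sim2\log k .
$$
The {\it blocks of level} $k$ are the intervals $(iA^k,(i+1)A^k]$, $i\ge0$. An interval $I$ is {\it admissible} for such a block if it is contained in it and $|I|\ge2A^{k-1}$. We then say that $I$ has level $k$, and give it the weight
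$$
w(I)=\min\{W^2(I)/D_k,\ 2|I|\}.
$$

If the level $k$ of $I$ is large enough, then a.s.\ on $\Omega_0$
\begin{equation}\label{wn}
|X(I)|\ge1\quad\Longrightarrow\quad w(I)\le n(I).
\end{equation}
This is clear when $n=n(I)\ge2A^k$. Otherwise, the inequalities $A^{k-1}\le W^2(I)\le b^2(n+2)^2$ force $n$ to be large. Then (\ref{contra}) and (\ref{WI}) give $W^2(I)\le n(v^2(n)-\varepsilon)\le nD_k$.

\medskip
{\bf Step 2. Families of disjoint intervals.} Fix a large $k_0$. We construct random families ${\cal F}_k$ of disjoint intervals and deterministic numbers $\lambda_k\in[0,1]$. For $k\le k_0$ let ${\cal F}_k=\emptyset$ and $\lambda_k=0$. For $k>k_0$ put
$$
c_k=\max\{0.99,\ \lambda_{k^*}\},\qquad u_k=\sqrt{c_kD_k}\ge1 .
$$

Call a block $U$ of level $k>k_0$ {\it active} if some admissible $I$ has $|X(I)|>u_k$, or equivalently $w(I)>c_k|I|$. In that case let $I_U$ be the lexicographically first admissible interval maximizing $w(I)-c_k|I|$. To obtain ${\cal F}_k$ from ${\cal F}_{k-1}$, for each active $U$ of level $k$ delete the members meeting $I_U$ and insert $I_U$.

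Each member of ${\cal F}_k$ lies in a single block of level $k$. The total weights in these blocks are i.i.d.\ and lie in $[0,2A^k]$. Denote their mean by $\lambda_kA^k$. By (\ref{wn}), on $\Omega_0$ the total weight in $(0,iA^k]$ is at most $N(iA^k)$. The strong law of large numbers therefore gives
\begin{equation}
\lambda_k\le1 .
\end{equation}

\medskip
{\bf Step 3. Gain from one level.} We estimate the weight deleted in $U=(0,A^k]$ when $U$ is active.

The deleted members of level at most $k^*$ belong to ${\cal F}_{k^*}$. Let $Y_1,\dots,Y_m$, $m=A^{k-k^*}$, be the weights of ${\cal F}_{k^*}$ in the blocks of level $k^*$ inside $U$. Put $\Delta=\max_r|\sum_{i\le r}(Y_i-\E Y_i)|$. Doob's inequality gives $\E\Delta\le2\sqrt m\,A^{k^*}$. The interval $I_U$ meets at most $|I_U|A^{-k^*}+2$ consecutive blocks of level $k^*$. So these deleted members weigh at most
\begin{equation}\label{loss1}
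c_k|I_U|+2A^{k^*}+2\Delta,\qquad\text{where}\quad\E(2A^{k^*}+2\Delta)\le6A^km^{-1/2}.
\end{equation}

Every other deleted member has the form $I_{U'}$, where $U'\subset U$ is active and has level $j$ with $k^*<j<k$. Let $I$ and $I'$ be admissible for $U$ and $U'$. Then $|I'|\le|I|/2$, so $\pm X(I)\pm X(I')$ has variance at most $2+\sqrt2$. By scaling, the expected maximum of this field is at most $C(A)$. Also $u_j^2,u_k^2\ge(1.98-o(1))\log k$. Borell's inequality yields, for large $k$,
$$
\Pp(U\text{ and }U'\text{ are active})\le\exp\Big(-\frac{(u_j+u_k-C(A))^2}{2(2+\sqrt2)}\Big)\le k^{-1.15}.
$$
Since $w(I_{U'})\le2|U'|$, the expected weight of these members is at most $2A^k(k-k^*)k^{-1.15}$.

Together with (\ref{loss1}), this gives for large $k$
$$
\lambda_k-\lambda_{k-1}\ge A^{-k}\,\E\max_I\,(w(I)-c_k|I|)_+-k^{-1.1},
$$
where $I$ runs over the intervals admissible for $U$. As $c_k\le1$,
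$$
(w(I)-c_k|I|)_+\ge c_k|I|\min\{1,(X^2(I)/u_k^2-1)_+\}.
$$
Rescale, and apply Lemma 2.1 to $K=\{s\ge0,\ t\ge2/A,\ s+t\le1\}$. Here $\iint_Kt^{-1}ds\,dt\ge\log A-2$, so
\begin{equation}\label{rec0}
\lambda_k-\lambda_{k-1}\ge(1-o(1))(\log A-2)\,c_k\,\rho(u_k)-k^{-1.1}.
\end{equation}

Put $p_k=\int_{2A^k}^{2A^{k+1}}\rho(v(s))\,ds/s$. Then $p_k=k^{-1+o(1)}$ and $p_k\le\rho(v(2A^k))\log A$. Moreover,
$$
\rho(u_k)=\sqrt{c_k}\,\rho(\sqrt{D_k})\,e^{(1-c_k)D_k/2},\qquad\rho(\sqrt{D_k})\sim e^{\varepsilon/2}\rho(v(2A^k)).
$$
The last term of (\ref{rec0}) is thus negligible, and
\begin{equation}\label{rec}
\lambda_k-\lambda_{k-1}\ge(\gamma-o(1))\,c_k^{3/2}\,p_k\,e^{(1-c_k)D_k/2}.
\end{equation}

\medskip
{\bf Step 4. Contradiction.} By (\ref{rec}), $\lambda_k$ is eventually increasing. If its limit were less than $1$, the increments would exceed $k^{-1+\delta}$ for some $\delta>0$, which is impossible. So $y_k=1-\lambda_k$ eventually decreases to $0$. Consequently $c_k\to1$, and $1-c_k=y_{k^*}\ge y_{k-1}$ for large $k$. With some $\gamma_1>1$ we obtain, for all large $k$,
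\begin{equation}\label{y}
y_{k-1}-y_k\ge\gamma_1\,p_k\exp(y_{k-1}D_k/2).
\end{equation}

Put $J_k=J(2A^k)=\sum_{j\ge k}p_j$. Bounding the exponential in (\ref{y}) below by $1$ and summing, we get
\begin{equation}\label{yJ}
y_{k-1}\ge J_k .
\end{equation}
In particular $J_k$ is finite, positive, and tends to $0$.

Next use $e^z\ge ez$ in (\ref{y}). The hypothesis on $H$ says that $eD_k/2\ge(1-o(1))/J_k$. Hence, with some $\gamma_2>1$ and for large $k$,
$$
\frac{y_k}{y_{k-1}}\le1-\gamma_2\frac{p_k}{J_k}\le\Big(1-\frac{p_k}{J_k}\Big)^{\gamma_2}=\Big(\frac{J_{k+1}}{J_k}\Big)^{\gamma_2}.
$$
It follows that $y_{k-1}\le CJ_k^{\gamma_2}$, contrary to (\ref{yJ}). \hfill$\Box$

\section{Construction of the pauses.}

Let $\eta$ be a centered vector in $B$, not a.s.\ zero, with $\|\eta\|\le b$. Let $\zeta_1,\zeta_2,\dots$ be independent copies of $\eta$. In this section and the next, intervals $I=(i,j]$ have integer endpoints. We write $Z(I)=\zeta_{i+1}+\dots+\zeta_j$ and $Z(n)=Z((0,n])$, and assume that
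\begin{equation}\label{root}
\E\|Z(n)\|\le C_0\sqrt n,\qquad n\ge1 .
\end{equation}
Define
$$
{\cal C}_k=\{(i,j]:\ 0\le i<2^k,\ 2^k<j-i\le2^{k+1}\},
$$
$$
g_k(u)=2^{-k}\,\E\max_{I\in{\cal C}_k}\big(\|Z(I)\|^2/u^2-|I|\big)_+ .
$$
The function $g_k$ is non-increasing.

\medskip
{\bf Theorem 3.1.} {\it Assume (\ref{root}). Let $1\le D_0\le D_1\le\dots$ and $1/2\le c_0\le c_1\le\dots$ satisfy $c_k\to1$ and, for all large $k$,
\begin{equation}\label{cond}
c_{k+1}-c_k\ge g_k\big(\sqrt{c_{k^*}D_k}\big)+k^{-2}.
\end{equation}
Then for every $a\in(0,1)$ there are a number $R$ and an ergodic paused walk, with step $\eta$ and density at least $a$, such that}
\begin{equation}\label{env}
M(n)\le b+\max\{R,\sqrt{anD_k}\},\qquad2^{k-1}\le n<2^k,\quad k\ge1 .
\end{equation}

{\bf Proof.}

\medskip
{\bf Step 1. Inductive scheme.} Let $D(t)=D_k$ for $2^{k-1}\le t<2^k$, $k\ge1$, and $D(t)=D_0$ for $t<1$. Choose $k_0$ so large that $c_{k_0}\ge a$ and that (\ref{cond}) and the estimate (\ref{dev}) below hold for $k\ge k_0$. The constants leading to (\ref{dev}) will not depend on $k_0$.

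Put $R=b2^{k_0}$ and
$$
\psi(x)=0\quad(x\le R),\qquad\psi(x)=\sup\{t\ge0:\ tD(t)\le x^2\}\quad(x>R).
$$
Then $\psi(x)\le x^2$, and
\begin{equation}\label{psi1}
\psi(x)>2^{k-1}\ \Longrightarrow\ \psi(x)\le x^2/D_k,
\end{equation}
\begin{equation}\label{psi2}
\psi(x)\le an\ \Longrightarrow\ x\le\max\{R,\sqrt{anD(n)}\}.
\end{equation}
Let $\Sigma(I)$ be the maximum of $\sum\|Z(I')\|^2$ over the partitions of $I$ into intervals $I'$.

We construct non-negative random functions $V_k(I)$. Each is a fixed function of the string $(\zeta_j)_{j\in I}$, and they have the following properties.

\begin{itemize}
\item[(i)] $V_k$ is superadditive on adjacent intervals. Every $I$ has a partition into intervals $I'$ of length at most $2^k$ with $V_k(I)=\sum V_k(I')$.
\item[(ii)] $V_k(I)\le c_k|I|+\Sigma(I)$.
\item[(iii)] $\lim_n\E V_k((0,n])/n=c_k$. By superadditivity, $\E V_k(I)\le c_k|I|$.
\item[(iv)] $V_k\ge V_{k-1}$, and $V_k(I)\ge\psi(\|Z(I)\|)$ when $|I|\le2^k$.
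\end{itemize}

For $k\le k_0$ take $V_k(I)=c_k|I|$. Suppose that $V_0,\dots,V_k$ are defined, with $k\ge k_0$. Give an interval $I'$ the value $V_k(I')$ if $|I'|\le2^k$, and the value $\psi(\|Z(I')\|)$ if $2^k<|I'|\le2^{k+1}$. Call the intervals of the second kind {\it long}.

Let $\widetilde V(I)$ be the largest total value of a partition of $I$ into intervals of these two kinds. This function is superadditive, and
$$
V_k(I)\le\widetilde V(I)\le c_k|I|+\Sigma(I).
$$
Put $\widetilde c=\lim_n\E\widetilde V((0,n])/n\ge c_k$. We shall prove that $\widetilde c\le c_{k+1}$. Then
$$
V_{k+1}(I)=\widetilde V(I)+(c_{k+1}-\widetilde c\,)|I|
$$
has properties (i)--(iv), and the induction continues.

\medskip
{\bf Step 2. The small scales contribute an almost constant amount.} Let $m=2^{\lceil\log^2k\rceil}$, $\ell=2^{k^*}$ and $L=m\ell$, so that $2^k=mL$. The variables $Y_i=V_{k^*}(((i-1)L,iL])$ are i.i.d.

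Partition $(0,r(L-\ell)]$ as in (i) for $V_{k^*}$. The pieces whose left endpoints lie in $[i(L-\ell),(i+1)(L-\ell))$ are contained in a fixed interval of length $L$. Hence $\E V_{k^*}((0,r(L-\ell)])\le r\E Y_1$. Letting $r\to\infty$ gives
$$
\E Y_1\ge c_{k^*}(L-\ell).
$$

Each subinterval of $(0,L]$ is a disjoint union of at most $2k+2$ dyadic intervals. By the Cauchy--Schwarz inequality,
$$
\Sigma((0,L])\le(2k+2)\sum_{I\subset(0,L]\ {\rm dyadic}}\|Z(I)\|^2.
$$
By (\ref{mcd}) and (\ref{root}), $\E\|Z(I)\|^4\le C|I|^2$. So (ii) gives $(\E Y_1^2)^{1/2}\le Ck^2L$. For $\Delta=\max_{r\le3m}|\sum_{i\le r}(Y_i-\E Y_i)|$, Doob's inequality now gives $\E\Delta\le Ck^2L\sqrt m$.

Every $I\in{\cal C}_k$ lies in $(0,3mL]$. It contains $r$ consecutive intervals of the form $((i-1)L,iL]$, where $|I|/L-2\le r\le3m$. Thus
$$
V_k(I)\ge V_{k^*}(I)\ge rc_{k^*}(L-\ell)-2\Delta\ge c_{k^*}|I|-(5L+2\Delta).
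$$
Since $m$ grows faster than any power of $k$, for large $k$
\begin{equation}\label{dev}
\E(5L+2\Delta)\le k^{-2}2^k .
\end{equation}

\medskip
{\bf Step 3. Cost of one level.} By superadditivity, the value of a partition of $(0,r2^k]$ is at most
$$
V_k((0,r2^k])+\sum_{I\ {\rm long}}\big(\psi(\|Z(I)\|)-V_k(I)\big)_+ .
$$
At most one long piece has its left endpoint in a given interval $[i2^k,(i+1)2^k)$. Take expectations, let $r\to\infty$, and use Step 2. We obtain
$$
\widetilde c\le c_k+k^{-2}+2^{-k}\,\E\max_{I\in{\cal C}_k}\big(\psi(\|Z(I)\|)-c_{k^*}|I|\big)_+ .
$$
Here $c_{k^*}|I|>2^{k-1}$. By (\ref{psi1}), the last term is therefore at most $c_{k^*}g_k(\sqrt{c_{k^*}D_k})$. Condition (\ref{cond}) gives $\widetilde c\le c_{k+1}$, as required.

\medskip
{\bf Step 4. The clock.} Let $V(I)$ be the maximum of
$$
\sum\max\{a|I'|,\ \psi(\|Z(I')\|)\}
$$
over all partitions of $I$, with $V(\emptyset)=0$. If $k\ge k_0$ and $|I|\le2^k$, then $V(I)\le V_k(I)$. Hence $\E V(I)\le|I|$. By Kingman's theorem, $V((0,j])/j$ converges a.s.\ to a constant $\kappa\in[a,1]$.

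Define the times
$$
t_{j+1}=1+\lfloor V((0,j])/a\rfloor,\qquad j\ge0 .
$$
They increase strictly, and $t_j$ depends only on $\zeta_1,\dots,\zeta_{j-1}$. At time $n=t_j$ put $(\theta_n,\eta_n)=(1,\zeta_j)$. At every other $n\in\mathbb Z$ put $\theta_n=0$, and let $\eta_n$ be a new independent copy of $\eta$. Then (\ref{pw}) holds, and $N^{-1}\sum_{n=1}^N\theta_n\to a/\kappa\ge a$ a.s.

Suppose that the step times in a window of $n$ consecutive integers are $t_{i+1},\dots,t_{j+1}$. Then
$$
an\ge a(t_{j+1}-t_{i+1}+1)\ge V((0,j])-V((0,i])\ge\psi(\|Z((i,j])\|).
$$
The sum over this window is $Z((i,j])+\zeta_{j+1}$. By (\ref{psi2}), a.s.\ for all $s\in\mathbb Z$ and $n\ge1$,
\begin{equation}\label{sure}
\Big\|\sum_{r=s+1}^{s+n}\theta_r\eta_r\Big\|\le b+\max\{R,\sqrt{anD(n)}\}.
\end{equation}

\medskip
{\bf Step 5. Stationarity and ergodicity.} Consider the laws on $(\{0,1\}\times B)^{\mathbb Z}$ which satisfy (\ref{pw}) for all $j$ and are carried by the closed set (\ref{sure}). They form a tight family, because every $\eta_j$ has the law of $\eta$.

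Property (\ref{pw}) is equivalent to the identities $\E[Fh(\eta_j)]=\E F\cdot\E h(\eta)$. Here $h$ is bounded and continuous, and $F$ is a bounded continuous function of finitely many of the variables $\theta_i$, $i\le j$, and $\eta_i$, $i<j$. These identities are linear in the law and pass to weak limits. So the family is convex and compact, and so is its subset ${\cal P}$ of shift-invariant laws.

Average the first $N$ shifts of the law from Step 4. Any limit point of these averages belongs to ${\cal P}$ and has density at least $a$. The density is an affine continuous function on ${\cal P}$, so it attains its maximum at an extreme point.

This extreme point is ergodic. Indeed, for every $j$, an invariant event coincides a.s.\ with an event determined by the coordinates before time $j$. Conditioning on it, or on its complement, therefore preserves (\ref{pw}). If the event were non-trivial, our law would be a mixture of two distinct members of ${\cal P}$. \hfill$\Box$

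\medskip
{\bf Proof of Theorem 2.2.} Assume $\E\eta^2=1$, so that (\ref{root}) holds. Under the coupling (d),
$$
\E\max_{I\in{\cal C}_k}|Z^2(I)-W^2(I)|\le Ck2^{k/2}.
$$
Lemma 2.1 with $K=[0,1]\times[1,2]$ then gives, for $u\ge1$,
\begin{equation}\label{gk}
g_k(u)\le(1+\delta(u))\,\rho(u)\log2+Ck2^{-k/2},
\end{equation}
where $\delta(u)$ does not depend on $k$ and tends to $0$ as $u\to\infty$.

For $k\ge2$ put
$$
J_k=J(2^{k-2}),\qquad p_k=J_k-J_{k+1},\qquad c_k=\max\{1/2,\ 1-eJ_k\},
$$
and let $c_0=c_1=1/2$. Then $p_k\ge\rho(v(2^{k-1}))\log2$ and $p_k=k^{-1+o(1)}$. For large $k$ we have $c_{k+1}-c_k=ep_k$.

Fix $\varepsilon>0$ and put $d_k=v^2(2^{k-1})+\varepsilon$. The hypothesis on $H$ gives
$$
(1-c_{k^*})d_k/2\le eJ_{k^*}d_k/2\le1+o(1).
$$
Hence $\rho(\sqrt{c_{k^*}d_k})\le(e^{1-\varepsilon/2}+o(1))\,\rho(v(2^{k-1}))$. By (\ref{gk}), for large $k$,
$$
g_k(\sqrt{c_{k^*}d_k})+k^{-2}\le(e^{-\varepsilon/2}+o(1))\,ep_k<c_{k+1}-c_k .
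$$

This holds for every $\varepsilon>0$. It therefore remains true for all large $k$ when $\varepsilon$ is replaced by a positive sequence $\varepsilon_k$ tending to $0$ slowly enough. Put
$$
D_0=1,\qquad D_k=\max_{1\le j\le k}\big(v^2(2^{j-1})+\varepsilon_j\big)=v^2(2^{k-1})+o(1).
$$
Since $g_k$ is non-increasing, (\ref{cond}) holds. Theorem 3.1 gives an ergodic paused walk of density $a'\ge a$ with
$$
M^2(n)\le an\,(v^2(n)+o(1)).
$$
Its variance is $\sigma^2=a'$. If $a'>a$, then $\limsup M^2(n)/(2\sigma^2n\log\log n)<1$. This contradicts Theorem 2.1 applied to $\sqrt{2\log\log t}$, for which $J=\infty$. So $a'=a$ and ${\cal E}_v(\xi)\le0$. \hfill$\Box$

\section{Vanishing tails in mixed Lebesgue spaces.}

The examples so far are one-dimensional. We now prescribe a vector step.

\medskip
{\bf Theorem 4.1.} {\it Let $\eta$ be a bounded centered vector in $B$, not a.s.\ zero, satisfying (\ref{root}). For every $a\in(0,1)$ there is an ergodic paused walk with step $\eta$ and density $a$ such that
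\begin{equation}\label{vec}
M(n)\le\sigma\sqrt n\,\big(\sqrt{2\log\log n}+C\big),\qquad n\ge3,
\end{equation}
where $C$ depends on $a$ and on the law of $\eta$. In particular, $Q(u)=0$ for all large $u$. The leading term of (\ref{vec}) cannot be reduced for any s.m.d.}

\medskip
{\bf Proof.} The last assertion follows from Theorem 2.1. Normalize the weak variance of $\eta$ to be $1$. By (\ref{bou}) and (\ref{root}),
\begin{equation}\label{b2}
\Pp\big(\|Z(n)\|>(s+C_1)\sqrt n\big)\le e^{-s^2/2},\qquad0<s\le n^{1/4}.
\end{equation}
Put $Y_k=\max_{I\in{\cal C}_k}\|Z(I)\|/\sqrt{|I|}$ and $s_k=\sqrt{2\log k}+1$.

Cover $(0,3\cdot2^k]$ by $O(\log k)$ consecutive cells of length $\lfloor2^k/\log k\rfloor$. By (\ref{mcd}), outside an event of probability $O(k^{-2}\log k)$, the sum over every subinterval of every cell has norm at most $C_22^{k/2}$.

Each $I\in{\cal C}_k$ consists of at most two such subintervals and a union $I'$ of consecutive cells. For large $k$ we have $2^{k-1}\le|I'|\le|I|$, and there are $O(\log^2k)$ possible sets $I'$. Applying (\ref{b2}) to each of them gives
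$$
\Pp(Y_k>s_k+C_3)\le Ck^{-1}e^{-\sqrt{2\log k}}\log^2k .
$$
By (\ref{mcd}), the $Y_k$ also have uniformly subgaussian tails, so $\E[Y_k^2;\,Y_k>\log k]=o(k^{-2})$. Consequently
$$
g_k(s_k+C_3)\le2\E[Y_k^2;\,Y_k>s_k+C_3]=o\big(1/(k\log^2k)\big).
$$

Take $c_k=1-1/\log k$ for $k\ge8$ and $c_k=1/2$ for $k<8$. Take $D_0=1$ and $D_k=(s_k+C_3+1)^2$ for $k\ge1$. Then $\sqrt{c_{k^*}D_k}\ge s_k+C_3$ for large $k$, and $c_{k+1}-c_k\sim1/(k\log^2k)$. So (\ref{cond}) holds.

Theorem 3.1 gives (\ref{vec}) with $\sqrt a$ in place of $\sigma$. As in the proof of Theorem 2.2, the lower bound forces the density to equal $a$. Hence $\sigma^2=a$. \hfill$\Box$

\medskip
{\bf Example 4.1.} Let $B=L_{\vec p}$ be a separable mixed Lebesgue space with $\vec p=(p_1,\dots,p_l)$, $1\le p_i<\infty$. Put $q=\max(2,p_1,\dots,p_l)$. Suppose that $\eta$ is centered, not a.s.\ zero, bounded in the norm of $B$, and that
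$$
x\mapsto(\E|\eta(x)|^q)^{1/q}\quad\text{belongs to }L_{\vec p}.
$$
This is the pointwise moment condition of \cite[Theorem 3.2]{OS}. As shown there, the inequalities of Minkowski and Rosenthal give (\ref{root}). If all $p_i\ge2$, the pointwise condition is unnecessary, because $B$ has type 2.

For independent copies of $\eta$, the tail $Q$ obeys (\ref{low}). After predictable pauses of arbitrarily small frequency, it is zero from some point on.

\section{Concluding remarks.}

{\bf A. The superstrongly mixing case.} For a stationary sequence, let $\beta(g)$ be the supremum of
$$
\Big|\frac{\Pp(E\cap F)}{\Pp(E)\Pp(F)}-1\Big|
$$
over events of positive probability $E\in\sigma(\xi_j,\ j\le0)$ and $F\in\sigma(\xi_j,\ j\ge g)$. Superstrong mixing means that $\beta(g)\to0$.

\medskip
{\bf Proposition 5.1.} {\it Let $\{\xi_j\}$ be a stationary sequence in $B$ with $\|\xi_j\|\le b$ and $\sup_nM(n)=\infty$. If $\beta(g)<1$ for some $g\ge1$, then (\ref{low}) holds.}

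\medskip
{\bf Proof.} By separability, there are an integer $m$ and a functional $f$ of norm one with
$$
q=\Pp\big(f(S(m))>gb+1\big)>0.
$$
Take $r$ windows of length $m$, each followed by a gap of length $g$. With probability at least $((1-\beta(g))q)^r$, the value of $f$ on every window sum exceeds $gb+1$. On this event $\|S(r(m+g))\|\ge r$. For $r=\lceil C_1u^2\log\log u\rceil$ with $C_1$ large, the supremum in (1.1) then exceeds $u$. \hfill$\Box$

\medskip
Every s.m.d.\ has $M(n)\ge\sigma\sqrt n$. Hence the martingales of Theorems 2.2 and 4.1 have $\beta(g)\ge1$ for all $g$. The two dependent cases of \cite{OS} are thus on opposite sides of the barrier (\ref{low}).

\medskip
{\bf B. What remains open.} Formula (\ref{main}) is exact for the class of all s.m.d.\ in any separable space $B\ne\{0\}$. It is also exact for paused walks with any prescribed bounded real step and any density in $(0,1)$. For a prescribed vector step, Theorem 4.1 determines only the leading term. We do not know the optimal lower-order terms in that case, even in the Euclidean plane.

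\end{document}
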